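# THE DIFFERENTIAL FORM OF THE NONCONVEX MINIMIZATION PRINCIPLE WITHOUT INTERIOR POINTS

Claude

*Autonomous unpublished manuscript*

**0.** Németh [17] extended Ekeland's principle [6] to operators $F$ with values in a Banach space ordered by a regular cone $K$, taking as perturbation a norm definite sublinear operator $P$ with values in $K$. His paper ends with a first order consequence. If $F$ is continuous, bounded from below and directionally differentiable, then for each $\varepsilon>0$ there is a point $v$ with

$$-F'(v;z)-\varepsilon P(-z)\notin K\quad\text{for all } z\neq0. \tag{1}$$

For this he assumes that $P(x)\in\operatorname{int}K$ whenever $x\ne0$. The assumption absorbs the remainder $o(\lambda)$, which is small in norm but need not be small in order. It excludes the very natural choice $P(x)=|x|$ in $L^p$. We ask *for which cones it can be dropped*.

We show that it can be dropped whenever $K$ is regular and the first player has no winning strategy in a certain game on the faces of $K$. This covers all regular cones in separable spaces and all order continuous Banach lattices. For normal cones in spaces with a Gâteaux smooth norm, and with closed constraint sets allowed, the condition is also necessary. It can fail for regular cones in a nonseparable Hilbert space, and it is not preserved by products.

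The principle itself has been extended to cone valued metrics [18] and to sets of perturbing directions [1], [20]. For cones without interior, multiplier rules are obtained in [5] by scalarization, and Ha [12] gives versions for Henig proper minimizers, which require a base of the cone. Existence theorems for proper efficient points use a base together with weak compactness [11], or concern approximate notions of optimality [13]. We assume neither a base nor compactness, and we know of no earlier necessary and sufficient condition for (1). Our descent argument combines the dilation of cones, due to Henig [14], with the procedure of Brezis and Browder [3] and a separable reduction.

**1. Terminology and results.** Let $Y$ be a real Banach space (B-space) ordered by a closed proper cone $K\neq\{0\}$, and let $K^*$ be the cone of positive continuous linear functionals. The cone is *regular* if monotone order bounded sequences converge, and *normal* if $Y$ has an equivalent monotone norm. We use three classical facts [15], [19]: regular cones are normal; normal cones in reflexive spaces are regular; and $K$ is normal if and only if $Y^*=K^*-K^*$. Our statements are invariant under equivalent renorming.

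An operator $P$ from a B-space $X$ to $K$ is *admissible* if it is continuous and sublinear and $\|P(x)\|\ge\delta\|x\|$ for some $\delta>0$ and all $x$. The *tangent cone* $T(V;v)$ consists of the limits of sequences $(w_n-v)/t_n$ with $w_n\in V$ and $t_n\downarrow0$. The *closed face* generated by $A\subset K$ is

$$\Phi(A)=\{k\in K:\ f(k)=0\text{ for every } f\in K^*\text{ vanishing on }A\}.$$

Two players, I and II, choose alternately

$$h_1\in K,\quad f_1\in K^*,\quad h_2\in K,\quad f_2\in K^*,\ \dots$$

Player II wins if for each nonzero $k\in\Phi(\{h_1,h_2,\dots\})$ some $f_n(k)$ is positive. Otherwise I wins. A strategy of I is a map from the finite sequences in $K^*$ to $K$. We say that $K$ has *property* (G) if I has no winning strategy. A cone with a strictly positive functional has (G), since II can play that functional.

PROPOSITION 1. *Let $K$ be regular and have property* (G). *Let $V$ be a nonempty closed subset of a B-space $X$, let $P:X\to K$ be admissible, and let $F:V\to Y$ be bounded from below and have a closed epigraph. Then for each $u\in V$ and $\varepsilon,\eta>0$ there is $v\in V$ such that*

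(i) *$F(v)\le F(u)-\varepsilon P(u-v)+e$ for some $e$ with $\|e\|\le\eta$;*

(ii) *the closed cone generated by the vectors*
$$F(v)-F(w)-\varepsilon P(v-w)-k\qquad(w\in V,\ k\in K)$$
*meets $K$ only in $0$;*

(iii) *$-y-\varepsilon'P(-z)\notin K$ whenever $\varepsilon'>\varepsilon$, $z\ne0$, and $(z,y)$ is tangent to the graph of $F$ at $(v,F(v))$.*

Assertion (ii) says that $v$ is a proper minimizer of the perturbed operator in the sense of Benson [2]. For $V=X$ and $y=F'(v;z)$, assertion (iii) is (1) with $\varepsilon'$ in place of $\varepsilon$.

PROPOSITION 2. *Let $K$ be normal, and let $Y$ have an equivalent Gâteaux smooth norm. The following are equivalent.*

(a) *$K$ is regular and has property* (G).

(b) *The conclusion of Proposition 1 holds for all $X,V,P,F,u,\varepsilon,\eta$ as there.*

(c) *For every B-space $X$, admissible $P:X\to K$, nonempty closed $V\subset X$, and continuous linear $F:X\to Y$ bounded from below on $V$, there is $v\in V$ such that $-F(z)-P(-z)\notin K$ for all nonzero $z\in T(V;v)$.*

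Every weakly compactly generated space, in particular every reflexive space, has such a norm [4].

**2. The proof of Proposition 1.** We take the norm of $Y$ monotone and put $d(y)=\operatorname{dist}(y,K)$. This function is continuous, sublinear and nonincreasing, and

$$g(y)\ge-\|g\|\,d(y)\qquad(g\in K^*). \tag{2}$$

Let $M$ be a nonempty closed subset of $X\times K$. For $p=(x,y)$ and $q=(x',y')$ in $M$ put

$$D(p,q)=y-y'-P(x-x'),\qquad Q(p)=\operatorname{cl}\bigcup_{t>0}t\,\bigl(D(p,M)-K\bigr).$$

Then $D$ is continuous, $D(p,p)=0$, $D(p,q)\le y-y'$, and $D(p,q)+D(q,r)\le D(p,r)$. We shall prove:

$(*)$ *For each $p_0=(x_0,y_0)\in M$ and $\eta>0$ there is $p\in M$ with $d(D(p_0,p))<\eta$ and $Q(p)\cap K=\{0\}$.*

The first lemma uses only regularity, and the second only property (G).

LEMMA 1. *Let $M_0\subset M$ be closed, $p_0\in M_0$, $f\in K^*$ and $\theta>0$. There is $p\in M_0$ such that $d(D(p_0,p))\le\theta f(y_0)$ and $d(D(p,q))\ge\theta f(D(p,q))$ for all $q\in M_0$.*

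*Proof.* For $p,q\in M_0$ write $q\prec p$ if $d(D(p,q))\le\theta f(D(p,q))$. This relation is reflexive, transitive and closed, and it implies $f(D(p,q))\ge0$. Put

$$s(p)=\sup\{f(D(p,q)):q\prec p\}.$$

This number is finite, since $D(p,q)\le y$. Choose successively $p_{n+1}=(x_{n+1},y_{n+1})\prec p_n$ so that $D_n=D(p_n,p_{n+1})$ satisfies $f(D_n)\ge s(p_n)/2$. As $D_n\le y_n-y_{n+1}$, we have $\sum f(D_n)\le f(y_0)$. Hence there are $e_n\in Y$ with $D_n+e_n\in K$ and $\sum\|e_n\|<\infty$.

The vectors $b_n=y_n+\sum_{j\ge n}e_j$ satisfy

$$b_n-b_{n+1}=D_n+e_n+P(x_n-x_{n+1})\ge P(x_n-x_{n+1})\ge0.$$

For $m\ge n$ we have $b_n\ge b_m\ge\sum_{j\ge m}e_j$, and letting $m\to\infty$ gives $b_n\ge0$. By regularity $(b_n)$ converges, and so does $(y_n)$. Moreover

$$\delta\|x_n-x_m\|\le\|P(x_n-x_m)\|\le\|b_n-b_m\|\qquad(m\ge n).$$

Thus $(p_n)$ converges to some $p\in M_0$, and $p\prec p_n$ for all $n$. For $n=0$ this gives the first assertion.

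If $q\prec p$, then $q\prec p_n$, and so

$$f(D(p,q))\le f(D(p_n,q))\le s(p_n)\le2f(D_n)\to0.$$

A point $q$ violating the second assertion would satisfy $q\prec p$ and $f(D(p,q))>0$, which is therefore impossible. Q.E.D.

LEMMA 2. *There are a closed set $M_0\subset M$ containing $p_0$ and a functional $f\in K^*$ with the following property. If $p\in M_0$, $Q(p)\cap K\ne\{0\}$ and $\theta>0$, then $d(D(p,q))<\theta f(D(p,q))$ for some $q\in M_0$.*

*Proof.* For $g\in K^*$, $m\in\mathbb N$ and $q\in M$, the set

$$W(g,m,q)=\{p\in M:\ m\,d(D(p,q))<g(D(p,q))\}$$

is open in $M$. We describe a strategy of I, in the course of which he builds countable sets $\{p_0\}=A_1\subset A_2\subset\dots\subset M$.

His move $h_n$ is the sum of a convergent series, with strictly positive coefficients, of all the second coordinates of points of $A_n$. After the reply $f_n$ he considers every open ball $B$ of $M$ with centre in $A_n$ and rational radius, every $i\le n$ and every $m$. Whenever some $q\in M$ satisfies $B\subset W(f_i,m,q)$, he adds one such $q$ to $A_n$. The result is $A_{n+1}$.

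By (G), some play following this strategy is won by II. For that play let $M_0$ be the closure of $\bigcup A_n$, and let $f=\sum c_if_i$, where $c_i>0$ and $\sum c_i\|f_i\|\le1$.

Let $p=(x,y)\in M_0$ and $0\ne k\in Q(p)\cap K$. Write $k=\lim t_j(D(p,q_j)-k_j)$ with $t_j>0$, $q_j\in M$, $k_j\in K$. If $g\in K^*$ vanishes at every $h_n$, then $g(y)=0$. Since $D(p,q_j)-k_j\le y$, it follows that $g(k)=0$. Thus $k\in\Phi(\{h_n\})$, and so $f_i(k)>0$ for some $i$. Now

$$d(t_jD(p,q_j))\to0,\qquad\liminf f_i(t_jD(p,q_j))\ge f_i(k)>0.$$

Hence, given $m$, we have $p\in W(f_i,m,q_j)$ for some $j$. This open set contains a ball $B\ni p$ considered at some stage $n\ge i$. Therefore $p\in W(f_i,m,q)$ for some $q\in A_{n+1}$. Applying (2) to $f-c_if_i$, we get

$$f(D(p,q))\ge c_if_i(D(p,q))-d(D(p,q))>(c_im-1)\,d(D(p,q)).$$

It remains to take $m$ with $c_im-1\ge1/\theta$. Q.E.D.

To obtain $(*)$, take $M_0$ and $f$ from Lemma 2 and apply Lemma 1 with $\theta f(y_0)<\eta$.

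(i) *and* (ii). We may assume $F\ge0$. Apply $(*)$ to the operator $\varepsilon P$, the epigraph $M$ of $F$, and $p_0=(u,F(u))$. Let $p=(v,y)$ be the point obtained. The vector $y-F(v)=D(p,(v,F(v)))$ lies in $Q(p)\cap K$, so $y=F(v)$. The two assertions of $(*)$ now give (i) and (ii).

(iii). If $(z,y)$ is tangent to the graph, then $-y-\varepsilon P(-z)$ belongs to the cone in (ii). If $-y-\varepsilon'P(-z)$ were in $K$, that vector would majorize $(\varepsilon'-\varepsilon)P(-z)\in K\setminus\{0\}$, contrary to (ii). Q.E.D.

**3. The proof of Proposition 2.** Proposition 1 gives (a)⇒(b), and (iii) with $\varepsilon=1/2$, $\varepsilon'=1$ gives (b)⇒(c).

(c) *implies regularity.* If $K$ is not regular, there are $h,k_n\in K$ with $\inf\|k_n\|>0$ and $k_1+\dots+k_n\le h$ for all $n$. By normality, the formulas

$$L(x)=\sum x_nk_n,\qquad P(x)=\sum|x_n|k_n \tag{3}$$

define on $X=c_0$ a continuous linear operator and an admissible operator, and $L(x)\ge-\|x\|h$. Let $V$ be the closed unit ball and $F=L$. At each $v\in V$ some negative unit vector $z=-e_n$ is tangent to $V$, and $-F(z)-P(-z)=0$. So (c) fails.

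(c) *implies* (G). Suppose that I has a winning strategy $\sigma$. We shall construct a closed set on which descent is possible at every point.

Give $Y$ its smooth norm, and let $J(y)$ be the derivative of $\frac12\|\cdot\|^2$ at $y$. Then $\|J(y)\|=\|y\|$ and $J(y)(y)=\|y\|^2$, and $J$ is norm-to-weak\* continuous [4]. We first turn $\sigma$ into a continuous map.

LEMMA 3. *There is a map $H:Y^{\mathbb N}\to K$, continuous for the product topology, with the following properties.*

(α) *For each $a=(a_n)$ there is a nonzero $k\in\Phi(\{H(a)\})$ with $J(a_n)(k)\le0$ for all $n$.*

(β) *If $a'$ differs from $a$ only in the $n$-th coordinate, then $H(a')\le H(a)+c$ for some $c\in K$ with $\|c\|\le4^{-n}\|a_n'-a_n\|$.*

*Proof.* As a metric space, $Y$ has a base $\bigcup_m\mathcal U_m$ in which each $\mathcal U_m$ consists of pairwise disjoint nonempty open sets [7, §4.4]. For each basic set $O$ choose $y_O\in O$ and, by normality, $g_O\in K^*$ with $g_O-J(y_O)\in K^*$. If $y\in O\in\mathcal U_m$, put

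$$g_m(y)=g_O,\qquad\varphi_m(y)=\min\{1,\operatorname{dist}(y,Y\setminus O)\}.$$

If $y$ lies in no member of $\mathcal U_m$, put $\varphi_m(y)=0$.

For a finite sequence $\tau=((n_1,m_1),\dots,(n_l,m_l))$ of pairs of natural numbers let $\varphi_\tau(a)=\min_j\varphi_{m_j}(a_{n_j})$, with the value $1$ for the empty sequence. When $\varphi_\tau(a)>0$, let

$$s_\tau(a)=\frac{h}{1+\|h\|},\qquad\text{where } h=\sigma\bigl(g_{m_1}(a_{n_1}),\dots,g_{m_l}(a_{n_l})\bigr).$$

Otherwise let $s_\tau(a)=0$. Choose summable weights $w_\tau>0$ such that, for each $n$, the weights of the sequences having some $n_j=n$ add up to at most $4^{-n}$. Define

$$H(a)=\sum_\tau w_\tau\varphi_\tau(a)s_\tau(a).$$

Fix $\tau,a,a'$ and put $\rho=\max_j\|a_{n_j}-a'_{n_j}\|$. If for every $j$ the points $a_{n_j}$ and $a'_{n_j}$ lie in a common member of $\mathcal U_{m_j}$, then $s_\tau(a)=s_\tau(a')$ and $|\varphi_\tau(a)-\varphi_\tau(a')|\le\rho$. Otherwise both $\varphi_\tau(a)$ and $\varphi_\tau(a')$ are at most $\rho$. In either case

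$$\varphi_\tau(a')s_\tau(a')\le\varphi_\tau(a)s_\tau(a)+\rho\,s_\tau(a'),\qquad\|\varphi_\tau(a')s_\tau(a')-\varphi_\tau(a)s_\tau(a)\|\le2\rho.$$

This gives (β) and the continuity of $H$.

For (α), enumerate as $(n_j,m_j)$ all the pairs with $\varphi_m(a_n)>0$, and let II play $f_j=g_{m_j}(a_{n_j})$ against $\sigma$. Every move of I is majorized by a multiple of $H(a)$. Since I wins, some nonzero $k\in\Phi(\{H(a)\})$ is annihilated by all $f_j$. Thus $J(y_O)(k)\le0$ for every basic set $O$ containing some $a_n$. Letting $O$ shrink to $a_n$, we obtain $J(a_n)(k)\le0$. Q.E.D.

LEMMA 4. *There are a B-space $Z$ and a nonempty closed set $C\subset K\times Z$ whose tangent cone at each of its points contains a vector $(-k,0)$ with $k\in K\setminus\{0\}$.*

*Proof.* Consider the pairs $(h,a)\in K\times Y^{\mathbb N}$ satisfying

$$H(a)\le h,\qquad a_n\le h,\qquad\|a_n\|\le2^{-n}\qquad(n\ge1). \tag{4}$$

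One such pair is $(H(0),0)$. Let $Z=\ell_1(Y)$, and let $C$ consist of the corresponding points

$$\pi(h,a)=\Bigl(h-\sum_n2^{-n}a_n,\ (4^{-n}a_n)_n\Bigr).$$

The first component equals $\sum2^{-n}(h-a_n)$, so it lies in $K$. If a sequence in $C$ converges, then each coordinate $a_n$ converges, hence so do $\sum2^{-n}a_n$ and $h$, and (4) passes to the limit. Thus $C$ is closed.

Fix $(h,a)$ satisfying (4), and take $k$ from (α) with $\|k\|=1$. Then $k\in\Phi(\{h\})$. By the separation theorem, $k$ lies in the closure of $\mathbb R_+h-K$. Hence $\operatorname{dist}(sh-k,K)$ decreases to $0$ as $s\to\infty$, that is,

$$\operatorname{dist}(h-tk,K)=o(t)\qquad(t\downarrow0).$$

Let $0<\eta<1$. Take $n$ so large that $2^{-n}<\eta$ and that $t=2^{-n}/\eta$ satisfies $\operatorname{dist}(h-tk,K)<\eta t=2^{-n}$. There is then $b\le h$ with $\|b-tk\|<2^{-n}$. For $0<\theta<1$, obtain $a'$ from $a$ by replacing $a_n$ with

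$$a_n'=a_n+\theta(b-a_n).$$

Clearly $a_n'\le h$. We claim that $\|a_n'\|\le2^{-n}$ for small $\theta$. This is obvious if $\|a_n\|<2^{-n}$. If $\|a_n\|=2^{-n}$, it follows from

$$J(a_n)(b-a_n)=tJ(a_n)(k)+J(a_n)(b-tk)-4^{-n}<0.$$

Take $c$ from (β) and put $h'=h+c$. Then $(h',a')$ satisfies (4).

Put $\lambda=2^{-n}\theta t$, which tends to $0$ with $\theta$. We have

$$\|2^{-n}(a_n'-a_n)-\lambda k\|=2^{-n}\theta\,\|b-tk-a_n\|\le2\eta\lambda.$$

Consequently $\|c\|\le4^{-n}\|a_n'-a_n\|\le3\cdot2^{-n}\lambda\le3\eta\lambda$. With the sum norm on $Y\times Z$, we obtain

$$\|\pi(h',a')-\pi(h,a)-\lambda(-k,0)\|\le8\eta\lambda.$$

Since $\eta$ and $\lambda$ can be taken arbitrarily small, $(-k,0)$ is tangent to $C$. Q.E.D.

It remains to supply $X$ and $P$. Return to a monotone norm in $Y$. For finitely supported real functions $x$ on $K\setminus\{0\}$ put

$$L(x)=\sum_kx(k)\,k,\qquad P_0(x)=\sum_k|x(k)|\,k,\qquad\|x\|=\|P_0(x)\|.$$

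This defines a norm; let $X_0$ be the completion. Both $L(x)-L(x')$ and $P_0(x)-P_0(x')$ lie between $-P_0(x-x')$ and $P_0(x-x')$. So $L$ and $P_0$ extend continuously to $X_0$.

Fix $k_0\in K\setminus\{0\}$, and on $X=X_0\times Y\times Z$ define

$$P(x,y,\xi)=P_0(x)+(\|y\|+\|\xi\|)k_0,\qquad F(x,y,\xi)=L(x)+y,$$

$$V=\{(x,y,\xi):\ (L(x)+y,\xi)\in C\}.$$

Then $P$ is admissible, $F$ is continuous and linear, $V$ is nonempty and closed, and $F(V)\subset K$.

Let $v=(x,y,\xi)\in V$. By Lemma 4 there are $k\in K\setminus\{0\}$, $(y_j,\xi_j)\in C$ and $\lambda_j\downarrow0$ with

$$\lambda_j^{-1}\bigl(y_j-F(v),\ \xi_j-\xi\bigr)\to(-k,0).$$

Let $e_k\in X_0$ be the indicator function of $\{k\}$. The points

$$v_j=(x-\lambda_je_k,\ y_j-L(x)+\lambda_jk,\ \xi_j)$$

belong to $V$, and $(v_j-v)/\lambda_j\to z=(-e_k,0,0)$. Finally, $-F(z)-P(-z)=k-k=0$. As $v$ was arbitrary, (c) fails. Q.E.D.

**4. Some consequences and comments.** We return to the unconstrained setting of [17]. Say that $K$ has *property* (N) if (1) has a solution $v$ for every B-space $X$, every admissible $P:X\to K$, every $\varepsilon>0$, and every continuous, directionally differentiable $F:X\to Y$ that is bounded from below.

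COROLLARY 1. *Let $K$ be normal.*

(i) *If $Y$ is separable, then $K$ has* (N) *if and only if it is regular.*

(ii) *The positive cone of a Banach lattice has* (N) *if and only if the norm is order continuous.*

(iii) *If $\operatorname{int}K\ne\emptyset$ and $Y$ has an equivalent Gâteaux smooth norm, then $K$ has* (N) *if and only if it is regular and has a strictly positive functional.*

*Proof. Sufficiency.* By Proposition 1 it is enough to check regularity and (G). A closed proper cone in a separable space has a strictly positive functional, so only (ii) needs an argument.

For a Banach lattice, order continuity is equivalent to regularity. In that case every band is a projection band, and every principal band has a strictly positive functional [16, §§1.a, 1.b]. Let II answer $h_n$ with an $f_n\in K^*$ strictly positive on the band generated by $h_n$. Suppose that $k\in K\setminus\{0\}$ is annihilated by all $f_n$. Then $k\wedge h_n=0$ for all $n$. Compose the projection onto the band generated by $k$ with a positive functional not vanishing at $k$. The result vanishes at every $h_n$ but not at $k$, so $k\notin\Phi(\{h_n\})$. Hence II wins.

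*Necessity.* If $K$ is not regular, use (3) and $F(x)=L(x)+(1+\|x\|^2)h\ge0$ on $c_0$. At each $v$ we have $F'(v;-e_n)=-k_n=-P(e_n)$ for large $n$. So (1) fails for $\varepsilon=1$.

Now, in case (iii), suppose that $K$ has no strictly positive functional. Fix $h\in\operatorname{int}K$, give $X=Y$ its smooth norm, and put

$$r(x)=\min\{t\ge0:x+th\in K\},\qquad P(x)=x+2r(x)h,\qquad F(x)=x+\|x\|^2h.$$

The operator $P$ is continuous and sublinear. It majorizes the positive vectors $r(x)h$ and $x+r(x)h$, so it is admissible by normality. Also $P(k)=k$ on $K$. The operator $F$ is bounded from below, because $r(x)$ is at most a constant multiple of $\|x\|$.

For any $v$ the functional $-J(v)$ is not strictly positive, so $J(v)(k)\ge0$ for some $k\in K\setminus\{0\}$. Then

$$-F'(v;-k)-P(k)=2J(v)(k)\,h\in K,$$

and again (1) fails for $\varepsilon=1$. Q.E.D.

In particular, (1) holds with $P(x)=|x|$ and $X=Y=L^p(\mu)$, for $1\le p<\infty$ and every measure $\mu$. Taking $X=\{0\}$ in $(*)$, we also obtain an existence theorem without convexity or compactness.

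COROLLARY 2. *If $K$ is regular and has* (G), *then every nonempty closed set $C\subset Y$ that is bounded from below has a Benson proper efficient point, that is, a point $c$ with $\operatorname{cl}\operatorname{cone}(C+K-c)\cap(-K)=\{0\}$.*

The error $e$ in Proposition 1 cannot be omitted. Take $Y=\mathbb R^2$ with its usual order, $V=[0,1]$, $F(t)=(t^2,-t)$, $P(t)=(0,|t|)$, $\varepsilon=1/2$ and $u=0$. Then (i) with $e=0$ forces $v=0$, where (ii) fails.

*Example 1: failure for a quadratic operator.* For a Banach lattice $E$ let

$$K_E=\{(x,s)\in E\times\mathbb R:\ \|x^-\|\le s\}.$$

This closed cone has $(0,1)$ as an interior point. It is normal, since $0\le(x,s)\le(x',s')$ implies $0\le s\le s'$, $\|x^-\|\le s'$ and $\|x^+\|\le\|x'\|+s'$.

It is regular whenever norm bounded increasing sequences in $E$ converge. Indeed, let $(x_n,s_n)$ be the increments of an order bounded increasing sequence. Then $\sum\|x_n^-\|\le\sum s_n<\infty$, so the partial sums of $\sum x_n^+$ are norm bounded and converge.

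Take $X=E=\ell_2(\Gamma)$ with $\Gamma$ uncountable, and put

$$P(x)=(|x|,0),\qquad F(x)=(x,\,1+\|x\|^2)\in K_E.$$

For $\gamma$ outside the support of $v$ we have $F'(v;-e_\gamma)=-P(e_\gamma)$. So (1) has no solution for $\varepsilon\le1$, although the cone is regular and has interior points.

*Example 2: the game cannot be replaced by asking each countably generated face to have a strictly positive functional.* Let $S$ be a set of countable limit ordinals. For $\alpha\in S$ fix a strictly increasing sequence $(\alpha_n)_{n\ge1}$ converging to $\alpha$. In the Hilbert space $Y=\ell_2(\omega_1)\times\ell_2(S)$, with unit vectors $e_\xi$ and $k_\alpha$, let $K(S)$ be the closed convex cone generated by all the vectors

$$e_\xi,\qquad k_\alpha,\qquad2^ne_{\alpha_n}+n^{-1}e_\alpha-k_\alpha.$$

The dual cone consists of the pairs $(a,b)\ge0$ with $b_\alpha\le2^na_{\alpha_n}+a_\alpha/n$ for all $\alpha$ and $n$. Given any $(a,b)$, put $\tilde a_\xi=\sup\{2^{-n}|b_\alpha|:\alpha_n=\xi\}$, with $\sup\emptyset=0$. Then $\tilde a\in\ell_2(\omega_1)$, and $(a,b)$ is the difference of the positive functionals $(\tilde a+a^\pm,b^\pm)$. Hence $K(S)$ is proper, normal and regular.

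For $\gamma<\omega_1$ let $Y_\gamma$ be the closed span of the unit vectors with indices below $\gamma$. We claim that

$$\gamma\notin S,\quad A\subset K(S)\cap Y_\gamma\quad\Longrightarrow\quad\Phi(A)\subset Y_\gamma. \tag{5}$$

The coordinate functionals $e_\xi^*$, $\xi\ge\gamma$, are positive and vanish on $Y_\gamma$. For $\alpha\in S$ with $\alpha>\gamma$, choose $m$ with $\alpha_m\ge\gamma$. Then the functional

$$k_\alpha^*+me_\alpha^*+\sum_{n\ge m}2^{-n}e_{\alpha_n}^*$$

is also positive and vanishes on $Y_\gamma$. These functionals together have kernel $Y_\gamma$, which proves (5).

Let $N_\gamma$ be the countable set consisting of the positive functionals $e_\xi^*$ for $\xi<\gamma$ and $k_\alpha^*+\sum_n2^{-n}e^*_{\alpha_n}$ for $\alpha\in S$, $\alpha<\gamma$. It separates the points of $Y_\gamma$. By (5), every countably generated closed face therefore has a strictly positive functional, whatever $S$ is. Nevertheless:

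*$K(S)$ has* (G) *if and only if $S$ contains no closed unbounded subset of $\omega_1$.*

Suppose first that $S$ contains such a set. Player I chooses in it ordinals $\gamma_1<\gamma_2<\cdots$, with $\gamma_{j+1}$ above all indices in the support of $f_j$. He plays a positive vector $h_j\in\ell_2(\omega_1)$ with support $\{\xi:\xi<\gamma_j\}$. Then $\alpha=\sup\gamma_j$ belongs to $S$, and all $f_j$ vanish at $k_\alpha$. A positive functional $g$ vanishing at all $h_j$ satisfies $0\le g(k_\alpha)\le g(e_\alpha)/n$ for every $n$. So $k_\alpha\in\Phi(\{h_j\})$, and I wins.

Conversely, suppose that $S$ contains no such set, and let $\sigma$ be a strategy of I. The limit ordinals $\gamma$ for which $\sigma$ maps all finite sequences from $N_\gamma$ into $Y_\gamma$ form a closed unbounded set. One of them is not in $S$. By (5), II defeats $\sigma$ by enumerating $N_\gamma$.

Now split the countable limit ordinals into two stationary sets $S$ and $S'$. Both $K(S)$ and $K(S')$ have (G). In their product, I wins by playing $(h_j,h_j)$ as above, since $\sup\gamma_j$ lies in $S$ or in $S'$. Thus *the conditions of Proposition 2 can hold for two cones in Hilbert spaces and fail for their product*. Stationary sets are used in a similar way for products of Baire spaces in [10].

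*Example 3: smoothness cannot be dropped from Proposition 2 or Corollary 1* (iii). Let $\Gamma$ be the edge set of the complete graph on $\omega_2$. The example is suggested by the theorem of Erdős and Kakutani [9] that $\Gamma$ is not a countable union of forests. Let $E$ be the Banach lattice of the $x\in\mathbb R^\Gamma$ for which

$$\|x\|=\sup\Bigl\{\sum_{\gamma\in\Lambda}|x_\gamma|:\ \Lambda\subset\Gamma\text{ is a forest}\Bigr\}<\infty.$$

Put $K=K_E$ and $\hat e_\gamma=(e_\gamma,0)$.

*The cone is regular.* Let $x\in E$. Each set $\{\gamma:|x_\gamma|>t\}$, $t>0$, is finite, because an infinite set of edges contains an infinite forest. Suppose that $x$ keeps norm greater than $c>0$ after the deletion of any finite set of coordinates. Given a forest $\Lambda$ with $n$ edges, choose a disjoint finite forest $\Lambda'$ of weight greater than $c$, whose edges all have weight less than $c/(2n+2)$. A maximal forest between $\Lambda$ and $\Lambda\cup\Lambda'$ omits at most $n$ edges of $\Lambda'$. Its weight therefore exceeds that of $\Lambda$ by at least $c/2$. Repeating this gives $\|x\|=\infty$, which is false.

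So the finite truncations of each $x\in E$ converge to $x$. A norm bounded increasing sequence has a pointwise limit in $E$, and hence converges in norm. Example 1 now applies.

*The cone fails* (G). Player I can begin with an interior point, whose closed face is $K$. A win of II would then yield a strictly positive functional $f$. We exclude this by an argument of Erdős and Hajnal [8]. Colour each edge $\gamma$ with the least $m$ such that $f(\hat e_\gamma)>1/m$. For some $m$, there are $\aleph_2$ vertices each joined in colour $m$ to infinitely many vertices of $\omega_1$. There are only $\aleph_1$ finite subsets of $\omega_1$, so colour $m$ contains a complete bipartite graph $K_{n,n}$ for every $n$. Its indicator has norm less than $2n$, while $f$ exceeds $n^2/m$ on it. This contradicts the continuity of $f$.

*The conclusion of Proposition 1 holds.* We need only reprove Lemma 2. Put $g(x,s)=s$. Build countable sets $\{p_0\}=A_1\subset A_2\subset\cdots$, treating as follows each $m$ and each ball $B$ with centre in $A_n$ and rational radius.

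First, put into $A_{n+1}$ a point $q$ with $B\subset W(g,m,q)$, if one exists. Second, let $\Gamma(B,m)$ be the set of edges $\gamma$ having a *witness*, that is, a point $q\in M$ such that for some $t>0$

$$d(tD(p,q)-\hat e_\gamma)<1/m\qquad\text{for all }p\in B.$$

Select all of $\Gamma(B,m)$ if it is finite, and a countably infinite subset otherwise. Put a witness for each selected edge into $A_{n+1}$.

Let $M_0$ be the closure of $\bigcup A_n$. There is a forest $\Lambda$ meeting each of the countably many infinite selected sets: take these sets in turn, and pick from each an edge with a vertex not used before. Let $\gamma_1,\gamma_2,\dots$ list the edges of the finite selected sets, and put

$$f(x,s)=\sum_{\gamma\in\Lambda}x_\gamma+\sum_j2^{-j}x_{\gamma_j}+3s.$$

Then $f-g\in K^*$.

Let $p\in M_0$ and $0\ne(x,s)\in Q(p)\cap K$. If $s>0$, the end of the proof of Lemma 2 applies with $g$ in place of $f_i$, using (2) for $f-g$.

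If $s=0$, then $x\ge0$. Since $Q(p)-K\subset Q(p)$, some $\hat e_\gamma$ lies in $Q(p)$. For each $m$ we therefore have $\gamma\in\Gamma(B_m,m)$ for one of our balls $B_m\ni p$. If this set is finite, then $\gamma$ is selected and $f(\hat e_\gamma)>0$. If it is infinite, it contains a selected edge $\gamma'$ with $f(\hat e_{\gamma'})\ge1$. So there is $c>0$, independent of $m$, such that for some $q\in M_0$ and $t>0$

$$d(tD(p,q))<1/m,\qquad f(tD(p,q))\ge c-\|f\|/m.$$

For large $m$ this gives $d(D(p,q))<\theta f(D(p,q))$, as required.

Thus (G) is sufficient for regular cones in every B-space, but it is not always necessary in the absence of a smooth norm. We have no exact criterion for that case.

## REFERENCES

[1] Bednarczuk, E. M., Zagrodny, D., *Vector variational principle*, arXiv:0907.1213.

[2] Benson, H. P., *An improved definition of proper efficiency for vector maximization with respect to cones*, J. Math. Anal. Appl. **71** (1979), 232–241.

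[3] Brezis, H., Browder, F. E., *A general principle on ordered sets in nonlinear functional analysis*, Adv. Math. **21** (1976), 355–364.

[4] Deville, R., Godefroy, G., Zizler, V., *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.

[5] Durea, M., Dutta, J., Tammer, C., *Lagrange multipliers for ε-Pareto solutions in vector optimization with nonsolid cones in Banach spaces*, J. Optim. Theory Appl. **145** (2010), 196–211.

[6] Ekeland, I., *Nonconvex minimization problems*, Bull. Amer. Math. Soc. (N.S.) **1** (1979), 443–474.

[7] Engelking, R., *General Topology*, Heldermann, Berlin, 1989.

[8] Erdős, P., Hajnal, A., *On chromatic number of graphs and set-systems*, Acta Math. Acad. Sci. Hungar. **17** (1966), 61–99.

[9] Erdős, P., Kakutani, S., *On non-denumerable graphs*, Bull. Amer. Math. Soc. **49** (1943), 457–461.

[10] Fleissner, W. G., Kunen, K., *Barely Baire spaces*, Fund. Math. **101** (1978), 229–240.

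[11] García-Castaño, F., Melguizo-Padial, M. Á., *Existence and density theorems of Henig global proper efficient points*, arXiv:2401.10103.

[12] Ha, T. X. D., *The Ekeland variational principle for Henig proper minimizers and super minimizers*, J. Math. Anal. Appl. **364** (2010), 156–170.

[13] Han, Y., *Existence of optimal points with respect to improvement sets without compactness assumptions*, arXiv:2612.31950.

[14] Henig, M. I., *Proper efficiency with respect to cones*, J. Optim. Theory Appl. **36** (1982), 387–407.

[15] Krasnosel'skii, M. A., *Positive Solutions of Operator Equations*, Noordhoff, Groningen, 1964.

[16] Lindenstrauss, J., Tzafriri, L., *Classical Banach Spaces II*, Springer, Berlin, 1979.

[17] Németh, A. B., *The nonconvex minimization principle in ordered regular Banach spaces*, Mathematica (Cluj) **23 (46)** (1981), 43–48.

[18] Németh, A. B., *A nonconvex vector minimization problem*, Nonlinear Anal. **10** (1986), 669–678.

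[19] Peressini, A. L., *Ordered Topological Vector Spaces*, Harper & Row, New York, 1967.

[20] Qiu, J.-H., *A partial order principle and vector variational principle for ε-efficient solutions in the sense of Németh*, arXiv:1611.03301.
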